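# Stackelberg security game formulations on random instances: root integrality, tree sizes and a threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze mixed integer linear programming formulations of Stackelberg security games on random instances. These have $n$ targets, $p$ equally likely attacker types, and a budget that is proportional to $n$ and scarce in a precise sense. Payoffs are independent and bounded, with densities satisfying conditions met by the usual uniform benchmark. For fixed $p$, we prove that the linear relaxation of the formulation (MIP-$p$-S) of Casorrán, Fortz, Labbé and Ordóñez solves the game exactly with probability tending to one. For growing $p$, the following hold with probability arbitrarily close to one. Best-bound branch and bound explores at most $2^{O(p)}n$ nodes on (MIP-$p$-S), and also on a formulation of linear size. When $p=o(n)$, every variable-branching tree for the big $M$ formulations (ERASER) and (SDOBSS) has at least $(n/p)^{(1-o(1))p}$ leaves. The root gap of (MIP-$p$-S) vanishes if and only if $p=o(n)$, and its trees are exponentially large when $p$ is proportional to $n$.

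*Keywords:* Integer programming; Game theory; Bilevel optimization; Branch and bound; Probabilistic analysis

## 1. Introduction

In a Stackelberg security game (SSG), a defender commits to a randomized allocation of $m$ resources to $n$ targets. An attacker of one of $p$ types observes the protection probabilities and strikes one target. The game can be solved with one linear program (LP) for each of the $n^p$ assignments of targets to types (Conitzer & Sandholm, 2006). It is strongly NP-hard when $p$ is part of the input (Li, Conitzer, & Korzhyk, 2016).

In practice SSGs are solved by branch and bound. The formulation (ERASER) of Kiekintveld et al. (2009) is small and uses big $M$ constraints. Casorrán, Fortz, Labbé, and Ordóñez (2019) derived two larger ones, (SDOBSS) and (MIP-$p$-S), from formulations for general games (Conitzer & Korzhyk, 2011; Paruchuri et al., 2008; Yin & Tambe, 2012). They proved that the three relaxations are nested and that (MIP-$p$-S) is ideal when $p=1$. On their random instances without variability, the mean root gaps were about 241%, 39% and 3%, respectively, and (MIP-$p$-S) scaled best. The cost of solving its LPs, which have order $pn^2$ variables, remained an obstacle. Related work develops branch and price (Lagos, Ordóñez, & Labbé, 2017) and treats richer sets of defender strategies (Bustamante-Faúndez, Bucarey, Labbé, Marianov, & Ordóñez, 2024).

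These results leave open how much enumeration each formulation needs. An inclusion of polyhedra does not answer this, since tightening a relaxation can even enlarge the tree produced by a given branching rule (Shah, Dey, & Molinaro, 2024). Nor does the case $p=1$ explain why the gap stays small with several types. Jain, Leyton-Brown, and Tambe (2012) studied the difficulty of random SSGs experimentally. We know of no earlier theorem on the gaps or tree sizes of these formulations on random instances.

The closest theory concerns other integer programs. Dyer and Frieze (1989) bounded the gap of random packing problems with a fixed number of constraints. Dey, Dubey, and Molinaro (2023) deduced that branch and bound solves them in polynomial time. There are extensions to Gaussian data (Borst, Dadush, Huiberts, & Tiwari, 2023) and to two-stage packing problems (Dey, Molinaro, & Xu, 2026). From Dey et al. (2023) we borrow the idea of charging nodes to near-optimal solutions. Their estimates do not apply to SSGs, which have at least $pn$ best-response constraints.

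We make four contributions. All concern the random model of Section 2.3, which has equally likely types, independent bounded payoffs satisfying density conditions, and a scarce budget $m=\alpha n$. The bounds hold for large $n$ with probability as close to one as desired.

First, for fixed $p$, every optimal solution of the relaxation of (MIP-$p$-S) is integral, provided that the attacker's rewards have a positive density throughout their range (Theorem 1). Thus the exactness known for one type typically persists for any fixed number of types.

Second, however fast $p$ grows, best-bound branch and bound on (MIP-$p$-S) explores at most $C^pn$ nodes (Theorem 2). This removes $p$ from the exponent of $n$. The same bound holds for a formulation of size $O(pn)$, so it does not require the large LPs.

Third, (ERASER) and (SDOBSS) need $\Omega(n^p)$ nodes for fixed $p$, and at least $(n/p)^{(1-o(1))p}$ nodes for $p=o(n)$, under every variable-branching rule (Theorem 3).

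Fourth, we locate the point where (MIP-$p$-S) stops being tight. Its gap has order $\min\{1,\sqrt{p/n}\}$ once $p$ exceeds a constant multiple of $\sqrt n$, and it vanishes exactly when $p=o(n)$ (Theorem 4 and Corollary 2). When $p$ is proportional to $n$, the exponential factor in Theorem 2 is necessary (Theorem 5).

Section 2 defines the formulations and the random model. Section 3 estimates the optimal values. Section 4 proves integrality at the root, Section 5 compares tree sizes, and Section 6 treats games with many types. Section 7 concludes.

## 2. Notation and definition of the problem

### 2.1. Stackelberg security games

Let $J$ be the set of $n$ targets and $K$ the set of $p$ types, each of probability $1/p$. When type $k$ attacks target $j$, it receives $A^k(j|\mathrm p)$ if $j$ is protected and $A^k(j|\mathrm u)$ otherwise. The defender receives $D^k(j|\mathrm p)$ or $D^k(j|\mathrm u)$. If $j$ is protected with probability $t$, the expected payoffs are
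$$A_{kj}(t)=a_{kj}-b_{kj}t,\qquad D_{kj}(t)=D^k(j|\mathrm u)+d_{kj}t,$$
where $a_{kj}=A^k(j|\mathrm u)$, $b_{kj}=a_{kj}-A^k(j|\mathrm p)>0$ and $d_{kj}=D^k(j|\mathrm p)-D^k(j|\mathrm u)>0$.

A *coverage vector* is a vector $c\in[0,1]^J$ with $\sum_jc_j\le m$. A *best response* of type $k$ to $c$ is a target maximizing $A_{kj}(c_j)$. Ties are broken in favor of the defender. Her optimal value OPT is therefore the maximum of $\frac1p\sum_kD_{k\sigma(k)}(c_{\sigma(k)})$ over coverage vectors $c$ and best responses $\sigma(k)$ to $c$.

We write $e_j$ for a unit vector, $t^+=\max\{t,0\}$, and $\bar u$ for the average of the coordinates of $u\in\mathbb R^K$.

### 2.2. Single level formulations

Each formulation contains a coverage vector $c$ and binary variables $q^k_j$ with $\sum_jq^k_j=1$ for every $k$. The remaining constraints are taken from the following list, for all $k\in K$ and $j,\ell\in J$:
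$$0\le s^k-A_{kj}(c_j)\le M(1-q^k_j),\tag{1}$$
$$f^k\le D_{kj}(c_j)+M(1-q^k_j),\tag{2}$$
$$\sum_{i\in J}y^k_{\ell i}=c_\ell,\qquad 0\le y^k_{\ell j}\le q^k_j,\qquad \sum_{i\in J}y^k_{ij}\le mq^k_j,\tag{3}$$
$$a_{kj}q^k_j-b_{kj}y^k_{jj}\ge a_{k\ell}q^k_j-b_{k\ell}y^k_{\ell j}.\tag{4}$$
We allow any $M\ge\max_iA^k(i|\mathrm u)-A^k(j|\mathrm p)$ in (1) and any $M\ge\max_iD^k(i|\mathrm p)-D^k(j|\mathrm u)$ in (2). These include the values used by Casorrán et al. (2019).

(ERASER) maximizes $\frac1p\sum_kf^k$ subject to (1) and (2). The other formulations maximize
$$\frac1p\sum_{k,j}\bigl(D^k(j|\mathrm u)\,q^k_j+d_{kj}\,y^k_{jj}\bigr).\tag{5}$$
(SDOBSS) does so subject to (1) and (3), and (MIP-$p$-S) subject to (3) and (4).

We also consider a formulation (SD), which keeps only the diagonal variables $y^k_{jj}$ and maximizes (5) subject to
$$0\le y^k_{jj}\le q^k_j,\qquad c_j+q^k_j-1\le y^k_{jj}\le c_j,\tag{6}$$
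$$s^k=\sum_{i\in J}\bigl(a_{ki}q^k_i-b_{ki}y^k_{ii}\bigr),\qquad s^k\ge A_{kj}(c_j).\tag{7}$$
It has $O(pn)$ nonzero coefficients. It combines two standard devices, strong duality for the follower (Labbé, Marcotte, & Savard, 1998) and the inequalities of McCormick (1976). It is valid because (6) forces $y^k_{jj}=c_jq^k_j$ when $q$ is binary.

An *LP point* of a formulation F is a feasible point of its linear relaxation. The optimal value of that relaxation is $\mathrm{LP(F)}$.

**Proposition 1.** *Every LP point of (MIP-$p$-S) gives an LP point of (SD), and every LP point of (SDOBSS) gives an LP point of (ERASER), with the same $c$, $q$ and objective value.*

**Proof.** Constraints (3) imply (6), and summing (4) over $j$ gives (7). The second claim is due to Casorrán et al. (2019, Proposition 6). To verify it, let $f^k$ be the sum over $j$ in (5). Then, for each $j$,
$$f^k\le D^k(j|\mathrm u)q^k_j+d_{kj}c_j+(1-q^k_j)\max_iD^k(i|\mathrm p),$$
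which implies (2). □

Most of our fractional points come from one construction. It can be read as sending the attacker one of two signals, as in Conitzer and Korzhyk (2011) and Xu, Freeman, Conitzer, Dughmi, and Tambe (2016).

Fix a coverage vector $c$. To *assign* type $k$ to a best response $j$, set $q^k=e_j$ and $y^k_{\cdot j}=c$. To *split* type $k$ between targets $j\ne j'$ with *shift* $h\in\mathbb R$, suppose that both vectors $c^\pm=c\pm h(e_j-e_{j'})$ lie in $[0,1]^J$, and set
$$q^k=\tfrac12(e_j+e_{j'}),\qquad y^k_{\cdot j}=\tfrac12c^+,\qquad y^k_{\cdot j'}=\tfrac12c^-.$$
All other columns of $y^k$ are zero.

**Lemma 1.** *Suppose that every type is assigned or split. Then (3) holds, and the defender's payoff against a split type is $\frac12\bigl(D_{kj}(c_j+h)+D_{kj'}(c_{j'}+h)\bigr)$. We obtain an LP point*

1. *of (SDOBSS) if, in every split, $j$ and $j'$ are best responses to $c$;*
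2. *of (MIP-$p$-S) if, in every split, $j$ is a best response to $c^+$ and $j'$ is a best response to $c^-$.*

**Proof.** The vectors $c^\pm$ are coverage vectors with average $c$, which gives (3). In the first case take $s^k=\max_\ell A_{k\ell}(c_\ell)$. The middle term of (1) is then zero if $q^k_j>0$ and at most $M$ otherwise. In the second case, (4) restates the hypothesis. □

A *branch and bound tree* branches on variables $q^k_j$, fixing them to 0 and 1. At each leaf the LP is infeasible or has value at most OPT. The maps $\sigma:K\to J$ that respect the fixings at a node form a product set $\prod_kS_k$.

A tree is *best-bound* if an open node with the largest LP value is always processed first. Any fractional variable may be chosen for branching. Such a tree never branches at a node whose LP value is below OPT (Dey et al., 2023, Lemma 1).

### 2.3. Random instances

For each pair $(k,j)$ draw $x^{kj}=(x_1,x_2,x_3,x_4)\in[0,1]^4$ and set
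$$A^k(j|\mathrm u)=1-x_1,\quad A^k(j|\mathrm p)=-x_2,\quad D^k(j|\mathrm p)=1-x_3,\quad D^k(j|\mathrm u)=-x_4.$$
We omit indices when they are clear and write $|x|=x_1+x_2+x_3+x_4$.

**Assumption 1.** The $4pn$ coordinates are independent, and the law of $x_i$ depends only on $i$. Each law has a bounded density that is bounded away from zero on some interval with left endpoint 0.

Independent uniform rewards in $[5,10]$ and penalties in $[0,5]$ satisfy this assumption after the rescaling $P\mapsto(P-5)/5$. These are the ranges of the instances without variability in Casorrán et al. (2019).

All payoffs lie in $[-1,1]$. For $t\in[0,1]$ we have
$$A(t)=1-t-\bigl((1-t)x_1+tx_2\bigr),\qquad D(t)=t-\bigl(tx_3+(1-t)x_4\bigr).\tag{8}$$
The two payoffs therefore add up to one minus a nonnegative *loss*:
$$A(t)+D(t)=1-w(t),\qquad w(t)=(1-t)(x_1+x_4)+t(x_2+x_3).\tag{9}$$
Let $\varphi(u)=(a-u)/b$, so that $A(t)\le u$ if and only if $t\ge\varphi(u)$. For $u\in[0,1]$,
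$$\varphi(u)=1-u-\frac{ux_1+(1-u)x_2}{b}\le 1-u,\qquad a\le b=1-x_1+x_2\le2.\tag{10}$$

For $u\in[0,1]^K$, define
$$B_n(u)=\frac1n\sum_j\max_k\varphi_{kj}(u_k)^+,\qquad B(u)=\mathbb E\,B_n(u),\qquad \beta_p(t)=B(t,\dots,t).$$
Thus $nB_n(u)$ is the least budget that holds every type $k$ to a utility of at most $u_k$. The function $B$ is convex and symmetric. The function $\beta_p$ is continuous, convex and nonincreasing, it satisfies $\beta_p(t)\le1-t$, and it is nondecreasing in $p$.

**Assumption 2.** The budget is $m=\alpha n$ for a fixed $\alpha\in(0,1)$, and $p\ge p_0$ for a fixed $p_0\ge2$ with $\alpha<\beta_{p_0}(0)$.

This is what we mean by a scarce budget: the defender cannot push every type down to the best possible penalty. Since $\beta_p(0)\to1$, a suitable $p_0$ exists for every $\alpha$. For uniform payoffs $\beta_1(0)=1/2$ by symmetry, so $p_0=2$ works for all $\alpha\le1/2$.

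Both assumptions are in force from now on. Let $v$ be the unique solution of $\beta_p(v)=\alpha$, and let $v_0$ be its value for $p=p_0$. Then $0<v_0\le v\le1-\alpha$, and convexity gives
$$\begin{aligned}\beta_p(t)&\ge\alpha+\alpha(v-t)&&(t\le v),\\ \alpha-(t-v)/v_0\le\beta_p(t)&\le\alpha-\alpha(t-v)&&(t\ge v).\end{aligned}\tag{11}$$

The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They, and the meaning of "$n$ large", may depend on $\alpha$, $p_0$, the four densities and the parameters fixed in a statement. They depend on $p$ only in Section 4. We put
$$\gamma=n^{-1/4}+\sqrt{p/n}.$$

We use two elementary facts throughout. First, $\kappa t\le\mathbb P(x_i\le t)\le Ct$ for $t\in[0,1]$. Second, the formula for the volume of a simplex shows that independent nonnegative variables $Z_i$ with densities at most $C$ satisfy
$$\mathbb P(Z_1+\dots+Z_N\le t)\le (Ct)^N/N!.\tag{12}$$

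## 3. The value of the game and of its relaxations

By (9), the defender wants both the attackers' utilities and the losses to be small. We show that when $p=o(n)$ she can attain an average utility close to $v$ with small losses, and that the relaxation of (SD) cannot do much better.

### 3.1. Upper bounds

**Lemma 2.** *The random variable*
$$\zeta=\sup_{u\in[0,1]^K}|B_n(u)-B(u)|+\frac1p\sum_k\min_jx^{kj}_2$$
*satisfies $\mathbb E\,\zeta\le C\sqrt{p/n}$.*

**Proof.** We have
$$B_n(u)=1-\int_0^1\frac1n\,\bigl|\{j:A_{kj}(t)\le u_k\text{ for all }k\}\bigr|\,dt.$$
For fixed $t$, the integrand is the empirical measure of a lower orthant under $n$ independent, identically distributed points of $\mathbb R^p$. Lower orthants have VC dimension $p$. For a class of sets of VC dimension $p$, the expected largest deviation between empirical and true measure is at most $C\sqrt{p/n}$ (Vershynin, 2018, Theorem 8.3.23). Integrating over $t$ bounds the first term of $\zeta$. The second has expectation at most $C/n$. □

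The next lemma shows that a nearly optimal vector of utilities has few extreme coordinates, uniformly in $p$.

**Lemma 3.** *There is a constant $\rho_0\in(0,v_0/2]$ with the following property. Let $u\in[0,1]^K$ and $\delta\ge0$ satisfy $B(u)\le\alpha+\delta$. Then $\bar u\ge v-\delta/\alpha$. If also $\bar u\le v+\delta$, then*

1. *$u_k\ge v-C\delta^{1/5}$ for all $k$;*
2. *at most $C\delta p$ coordinates of $u$ exceed $1-\rho_0$.*

**Proof.** Replacing a group of coordinates by their average does not increase $B$. Hence $\beta_p(\bar u)\le\alpha+\delta$, and (11) gives the first claim. In the rest of the proof, $\varphi_1,\dots,\varphi_p$ belong to a single random target.

*Part 1.* Suppose that $u_1=v-\rho$ with $\rho>0$. We may assume $\delta\le\alpha\rho/8$, since otherwise $\rho^5\le\rho\le8\delta/\alpha$. Replace $u_2,\dots,u_p$ by their average $u'$. Since $u_1\le v-\rho/8\le\bar u$, we have $u'\ge v-\rho/8$.

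Let $k^*$ maximize $\varphi_k(v)$. Put $\Lambda=\varphi_{k^*}(u_{k^*})$ if $\varphi_{k^*}(v)>0$, and $\Lambda=0$ otherwise. Then $\Lambda\le\max_k\varphi_k(u_k)^+$. By symmetry,
$$\mathbb E\,\Lambda=\alpha-(\bar u-v)\,\mathbb E\bigl[\mathbf 1\{\varphi_{k^*}(v)>0\}/b_{k^*}\bigr]\ge\alpha-\delta/v_0,$$
because $\varphi(v)>0$ implies $b>v_0$.

Consider the event that $x_1,x_2\le\rho/8$ for both types 1 and 2, and that $\varphi_2(v)>\varphi_1(v)$. It has probability at least $\kappa\rho^4$. On this event $k^*\ne1$, so (10) gives
$$\Lambda\le1-v+\rho/8,\qquad \varphi_1(u_1)\ge1-v+3\rho/4.$$
Therefore $\alpha+\delta\ge B(u)\ge\alpha-\delta/v_0+\kappa\rho^5$, as required.

*Part 2.* Put
$$\kappa_0=\mathbb E\min_{k=1,2}\varphi_k(1-\alpha/2)^+>0,\qquad \rho_0=\alpha v_0\kappa_0/8.$$
Let $\theta$ be the fraction of coordinates above $1-\rho_0$. We may assume $\delta\le\alpha/2$. Then $\bar u\le1-\alpha/2$, and so $\theta\le1-\alpha/4$. The other $r=(1-\theta)p$ coordinates have an average $u'\le1-\alpha/2$, and $B(u)\ge\beta_r(u')$.

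Rank the $p$ numbers $\varphi_k(u')$. The ranking is uniformly random and independent of the ranked values. A given set of $r$ indices contains the first with probability $1-\theta$. It contains the second but not the first with probability at least $\theta(1-\theta)$. The positive part of the second value has expectation at least $\kappa_0$. Thus
$$\beta_r(u')\ge(1-\theta)\beta_p(u')+\theta(1-\theta)\kappa_0\ge\beta_p\bigl((1-\theta)u'+\theta\bigr)+\theta\alpha\kappa_0/4,$$
where we used convexity and $\beta_p(1)=0$. Since $(1-\theta)u'+\theta\le v+\delta+\theta\rho_0$, (11) yields
$$\alpha+\delta\ge\alpha-(\delta+\theta\rho_0)/v_0+\theta\alpha\kappa_0/4.$$
By the choice of $\rho_0$, this gives $\theta\le C\delta$. □

At an LP point of (SD), put $t^k_j=y^k_{jj}/q^k_j$ whenever $q^k_j>0$, and let $W_k=\sum_jq^k_jw_{kj}(t^k_j)$ be the loss of type $k$. Call type $k$ *regular* if $\rho_0\le s^k\le1-\rho_0$.

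**Proposition 2.** *Every LP point of (SD) has the following properties.*

1. *Its value equals $1-\bar s-\bar W$ and is at most $1-v+C\zeta$.*
2. *Suppose that its value is at least $1-v-\Delta$ with $\Delta\ge0$, and let $\delta=\Delta+\zeta$. Then $\bar s\le v+\Delta$, $\bar W\le C\delta$, and $(s^k)^+\ge v-C\delta^{1/5}$ for all $k$. At most $C\delta p$ types are not regular.*
3. *If $q^k_j=1$, then $j$ is a best response of $k$ to $c$ and $W_k=w_{kj}(c_j)$. If $k$ is also regular, then $W_k\ge\rho_0|x^{kj}|/8$.*

**Proof.** The formula for the value follows from (7) and (9). Put $u_k=(s^k)^+\in[0,1]$. By (7), $c_j\ge\varphi_{kj}(u_k)^+$ for all $k$ and $j$. Hence $B_n(u)\le\alpha$ and $B(u)\le\alpha+\zeta$. Also $s^k\ge-\min_jx_2^{kj}$, so $\bar u\le\bar s+\zeta$. Lemma 3 gives $\bar s\ge v-C\zeta$, which proves part 1 and the bound on $\bar W$.

In part 2 we have $\bar s\le v+\Delta$ because $\bar W\ge0$. Thus $\bar u\le v+\delta$, and both parts of Lemma 3 apply. If $C\delta^{1/5}\le v_0/2$, no type has $s^k<\rho_0$. Otherwise $\delta$ exceeds a constant, and the bound on the number of irregular types is trivial.

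The first claim of part 3 follows from (6) and (7). If $k$ is regular, (8) gives $1-c_j\ge s^k\ge\rho_0$. When $c_j\ge\rho_0/2$, (9) gives $W_k\ge\rho_0|x|/2$. When $c_j<\rho_0/2$, we have $W_k\ge1-c_j-s^k\ge\rho_0/2\ge\rho_0|x|/8$. □

### 3.2. Lower bounds

Put $v'=v+n^{-1/4}$, and take $n$ large enough that $v'\le1-\alpha/2$. As in the equalizing construction of Kiekintveld et al. (2009), define
$$c^\circ_j=\max_k\varphi_{kj}(v')^+ .$$
These variables are independent, lie in $[0,1-v']$, and have mean at most $\alpha-\alpha n^{-1/4}$ by (11). By Chebyshev's inequality, $c^\circ$ is a coverage vector with probability at least $1-Cn^{-1/2}$.

Say that type $k$ *owns* target $j$ if $c^\circ_j=\varphi_{kj}(v')$. Then $j$ is a best response of $k$ to $c^\circ$, and (9) gives
$$D_{kj}(c^\circ_j)\ge1-v'-|x^{kj}|.\tag{13}$$

**Lemma 4.** *For $\tau\in(0,1]$, the probability that $k$ owns $j$ and $|x^{kj}|\le\tau$ is at least $\kappa\tau^2\min\{\tau^2,1/p\}$. For fixed $k$, these events are independent over $j$.*

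**Proof.** Let $Z_k=1-v'-\varphi_{kj}(v')$. By (10), $Z_k\ge\kappa\max\{x_1,x_2\}$, so $\mathbb P(Z_k\le t)\le C_1t^2$ for a constant $C_1$. Put $r=\min\{\tau/4,\ \alpha/4,\ (8C_1p)^{-1/2}\}$.

With probability at least $\kappa r^2\tau^2$, type $k$ has $x_1,x_2\le r$ and $x_3,x_4\le\tau/4$. In that case $Z_k\le2r\le1-v'$. Independently, with probability at least $1-4C_1pr^2\ge1/2$, every other type $k'$ has $Z_{k'}>2r$. Then $k$ owns $j$. The event in the statement depends only on the payoffs at $j$, which gives independence. □

**Proposition 3.** *Fix $\eta>0$. For $n$ large, with probability at least $1-\eta$, we have $\zeta\le C\gamma$ and*
$$1-v-C\gamma\le\mathrm{OPT}\le\mathrm{LP}(\text{MIP-}p\text{-S})\le\mathrm{LP}(\mathrm{SD})\le1-v+C\gamma.$$

**Proof.** Let $\xi_k$ be the minimum of 1 and of the numbers $|x^{kj}|$ over the targets owned by $k$. Lemma 4 gives
$$\mathbb P(\xi_k>\tau)\le e^{-\kappa n\tau^4}+e^{-\kappa n\tau^2/p},$$
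so $\mathbb E\,\xi_k\le C\gamma$. At $c^\circ$ the defender obtains at least $1-v'-2\xi_k$ against type $k$. This follows from (13) if $\xi_k<1$, and from $D\ge-1$ otherwise. Apply Markov's inequality to $\bar\xi$ and $\zeta$, and then use Propositions 1 and 2. □

## 4. A fixed number of types: integrality at the root

A small gap does not by itself make an LP solution integral. We show that in (MIP-$p$-S), spreading a type over distant utility levels wastes more budget than it can repay. Near the level $v$, each type has a single target of least loss.

**Theorem 1.** *Let $p$ be fixed. Suppose that Assumptions 1 and 2 hold and that the density of $x_1$ is positive on $(0,1)$. With probability tending to one as $n\to\infty$, every optimal solution of the relaxation of (MIP-$p$-S) has $q^k=e_{j_k}$ for all $k$, where $j_k$ minimizes*
$$\omega_{kj}=w_{kj}(1-v)$$
*over $j\in J$. In particular, the game is solved at the root node.*

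**Proof.** Fix $\eta>0$. We first describe an event of probability at least $1-4\eta$ for large $n$, and then argue deterministically on it.

*Step 1: the event.* The variable $\omega_{kj}$ has density at most $Ct^3$ at $t$, and $\mathbb P(\omega_{kj}\le t)\ge\kappa t^4$ for $t\le1$. For $L>0$ and $\theta\in(0,1)$, consider the conditions
$$\omega_{kj_k}\le Ln^{-1/4},\qquad \omega_{kj}>(1+\theta)\,\omega_{kj_k}\qquad(k\in K,\ j\ne j_k).\tag{14}$$
The first fails with probability at most $pe^{-\kappa L^4}$. By a union bound over pairs of targets, the probability that the first holds and the second fails is at most $pn^2(CL^4/n)(C\theta L^4/n)$. Choose $L$, and then $\theta$, so that (14) holds with probability at least $1-\eta$. Note that (14) implies $|x^{kj_k}|\le Cn^{-1/4}$.

Put $\tau=\theta\min\{v,1-v\}/6$. By (9), for every pair $(k,j)$,
$$|t-(1-v)|\le2\tau\ \Longrightarrow\ (1-\theta/3)\,\omega_{kj}\le w_{kj}(t)\le(1+\theta/3)\,\omega_{kj}.\tag{15}$$

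The index $j_k$ is independent of the payoffs of the other types. By (10), there is therefore an $\varepsilon>0$ such that, with probability at least $1-\eta$,
$$\varphi_{k'j_k}(v)^+\le1-v-\varepsilon\qquad(k'\ne k).\tag{16}$$

Let $J_k^+$ be the set of targets $\ell$ with $a_{k\ell}\in[v+\tau/3,\,v+2\tau/3]$ and $a_{k'\ell}<v-\tau/3$ for all $k'\ne k$. Define $J_k^-$ in the same way with $a_{k\ell}\in[v-2\tau/3,\,v-\tau/3]$. The density of $x_1$ is positive, so with probability at least $1-\eta$ each of these $2p$ sets has at least $\kappa n$ elements. Finally, we require the conclusions of Proposition 3.

Now take an optimal LP point of (MIP-$p$-S). By Propositions 1–3, $s^k\ge v-o(1)$ for all $k$ and $\bar s\le v+o(1)$. Since $p$ is fixed, $s^k=v+o(1)$ for all $k$. For $q^k_j>0$ put $u^k_j=A_{kj}(t^k_j)$, so that $s^k=\sum_jq^k_ju^k_j$. Call $(k,j)$ *far* if $|u^k_j-v|>\tau$, and let $Q\le p$ be the sum of $q^k_j$ over the far pairs.

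*Step 2: far pairs waste budget.* Constraints (3) and (4) give
$$c_\ell\ge\sum_jq^k_j\,\varphi_{k\ell}(u^k_j)^+\qquad(k\in K,\ \ell\in J).$$
Hence $c\ge\hat c$, where $\hat c_\ell=\max_k\varphi_{k\ell}(s^k)^+$. For $\ell\in J_k^+$ and large $n$, we have $\hat c_\ell=\varphi_{k\ell}(s^k)=\sum_jq^k_j\varphi_{k\ell}(u^k_j)$. For $\ell\in J_k^-$ we have $\hat c_\ell=0$. Since $b\le2$, it follows that
$$c_\ell-\hat c_\ell\ge\frac\tau6\sum_{j:\,u^k_j>v+\tau}q^k_j\quad(\ell\in J_k^+),\qquad c_\ell-\hat c_\ell\ge\frac\tau6\sum_{j:\,u^k_j<v-\tau}q^k_j\quad(\ell\in J_k^-).$$
One of these $2p$ sums is at least $Q/(2p)$. Therefore $\sum_\ell\hat c_\ell\le m-\kappa Qn$.

*Step 3: an integer solution.* Put $\mu=Qn^{-1/8}$ and
$$c^*_\ell=\max_k\varphi_{k\ell}(s^k-\mu)^+ .$$
Each function $\varphi^+$ is $(2/v_0)$-Lipschitz on $[v_0/2,\infty)$, because $b\ge a$. By Step 2 and (10), $c^*$ is a coverage vector for large $n$.

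By (10), $\varphi_{kj_k}(s^k-\mu)=1-v+o(1)$. By (16) and the Lipschitz bound, this term attains the maximum defining $c^*_{j_k}$. Thus $j_k$ is a best response of $k$ to $c^*$, with utility $s^k-\mu$.

Let $\psi_k(u)=w_{kj_k}(\varphi_{kj_k}(u))$, with $w$ extended affinely to $\mathbb R$. This function is affine. Its slope, and its values on $[-1,1]$, are at most $Cn^{-1/4}$ in absolute value. By (9),
$$\mathrm{OPT}\ge1-\bar s+\mu-\frac1p\sum_k\psi_k(s^k-\mu)\ge1-\bar s+\frac\mu2-\frac1p\sum_{k,j}q^k_j\,\psi_k(u^k_j).$$
The LP value $1-\bar s-\bar W$ is at least OPT, so
$$\frac\mu2+\frac1p\sum_{k,j}q^k_j\bigl(w_{kj}(t^k_j)-\psi_k(u^k_j)\bigr)\le0.\tag{17}$$

*Step 4: comparing losses.* The difference in (17) is zero when $j=j_k$, and it is at least $-Cn^{-1/4}$ for a far pair. We claim that it is strictly positive for every other pair $(k,j)$ with $q^k_j>0$.

For such a pair, $\varphi_{kj_k}(u^k_j)$ is within $2\tau$ of $1-v$. Hence (15) gives $\psi_k(u^k_j)\le(1+\theta/3)\,\omega_{kj_k}$. If $|t^k_j-(1-v)|\le2\tau$, then (14) and (15) give
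$$w_{kj}(t^k_j)>(1-\theta/3)(1+\theta)\,\omega_{kj_k}\ge(1+\theta/3)\,\omega_{kj_k}.$$
Otherwise (8) and (9) give $w_{kj}(t^k_j)\ge|1-t^k_j-u^k_j|>\tau$, which exceeds $\psi_k(u^k_j)$ for large $n$. This proves the claim.

Now (17) implies $Q\,(n^{-1/8}/2-Cn^{-1/4})\le0$, so $Q=0$ for large $n$. A second use of (17) shows that $q^k_j=0$ for all $j\ne j_k$. Since $\eta$ was arbitrary, the theorem follows. □

## 5. Comparison of the formulations by tree size

### 5.1. Counting attack profiles

A *partial profile* of size $s$ is a map $\sigma:S\to J$ with $S\subseteq K$ and $|S|=s$. It is *inducible* if some coverage vector makes $\sigma(k)$ a best response for every $k\in S$. The next lemma shows that, up to a factor $C^p$ in total, each type has about $n/p$ options rather than $n$.

**Lemma 5.** *Let $p\ge\sqrt n$. With probability at least $1-2^{-n}$, for every $s$ there are at most $C^p(1+n/p)^s$ inducible partial profiles of size $s$. This event depends only on the attackers' payoffs.*

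**Proof.** For $H\subseteq K$, $k\notin H$ and $u\in\mathbb R$, put
$$O_k(H,u)=\{j:\varphi_{kj}(u)\ge\varphi_{k'j}(u)\text{ for all }k'\in H\}.$$
We first show that, with the stated probability,
$$\sum_{k\in T}|O_k(H,u)|\le C_2(n+p)\tag{18}$$
for a constant $C_2$, all $u$, and all disjoint $T,H\subseteq K$ with $1\le|T|\le|H|$.

Fix $T$, $H$ and $u$. At each target the numbers $\varphi_{kj}(u)$ are almost surely distinct and in uniformly random order. Target $j$ contributes to (18) the number $N_j$ of members of $T$ that precede all of $H$. Thus $\mathbb P(N_j\ge i)\le2^{-i}$ and $\mathbb E\,(3/2)^{N_j}\le2$. By independence, any fixed set of targets contributes more than $t$ with probability at most $2^n(2/3)^t$.

Call $u$ *critical* if $\varphi_{kj}(u)=\varphi_{k'j}(u)$ for some $j$ and $k\ne k'$. Almost surely each such triple defines exactly one critical value, so there are at most $np^2$ of them. Moving a noncritical $u$ to an adjacent critical value can only enlarge the sets $O_k(H,u)$. A critical value defined at target $j$ is independent of the other targets, and $j$ itself contributes at most $p$. Hence the probability that some sum in (18) exceeds $t+p$ is at most $3^p\,np^2\,2^n(2/3)^t$. Taking $t$ to be a large multiple of $n+p$ proves (18).

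Let $\sigma$ be induced by $c$ on a set $S$ with $|S|\ge2$. Let $T$ consist of the $\lfloor|S|/2\rfloor$ types of $S$ with the largest utilities at $c$, and let $H=S\setminus T$. Choose $u$ between the utilities of the two groups. For $k\in T$, $k'\in H$ and $j=\sigma(k)$, we have $A_{kj}(c_j)\ge u\ge A_{k'j}(c_j)$. Equivalently,
$$\varphi_{kj}(u)\ge c_j\ge\varphi_{k'j}(u).$$
So $\sigma(k)\in O_k(H,u)$ for all $k\in T$, and this remains true for some critical $u$. By (18) and the inequality of arithmetic and geometric means, $T$, $H$ and $u$ leave at most $\bigl(C_2(n+p)/|T|\bigr)^{|T|}$ possibilities for the restriction of $\sigma$ to $T$.

Repeat this step on $H$ until one type remains. There are at most $1+\log_2p$ rounds. Round $i$ starts with at most $2^{2-i}p$ types and removes $t_i\le2^{1-i}p$ of them. The set $S$ and all the splits can therefore be chosen in at most $2^{5p}$ ways. Since $n\le p^2$, the critical values and the target of the last type can be chosen in at most $n(np^2)^{1+\log_2p}\le C^p$ ways. The remaining choices number at most
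$$\prod_i\Bigl(\frac{C_2(n+p)}{t_i}\Bigr)^{t_i}\le C^p\Bigl(1+\frac np\Bigr)^s\exp\Bigl(\sum_it_i\ln\frac p{t_i}\Bigr).$$
Finally, $\sum_it_i\ln(p/t_i)\le\sum_i\sqrt{pt_i}\le4p$. □

### 5.2. Formulations without big $M$ constraints

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and fix $\eta>0$. There is a constant $C$ such that, for all large $n$ and all $p\ge p_0$, with probability at least $1-\eta$ every best-bound tree for (MIP-$p$-S) or (SD) has at most $C^pn$ nodes.*

**Proof.** We work on the event of Proposition 3, with $\eta/3$ in place of $\eta$. When $p\ge\sqrt n$, we also require the event of Lemma 5.

At an internal node, the variables that branching has fixed to one define a partial profile $\sigma$. Two nodes with the same $\sigma$ lie on a common path from the root, since otherwise they would disagree on the variable used at their last common ancestor. A path has at most $pn$ internal nodes. If $N$ partial profiles occur, the tree therefore has at most $2pnN+1$ nodes. It suffices to show $N\le C^p$.

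An internal node has an LP point of value at least $\mathrm{OPT}\ge1-v-C\gamma$. Divide $\sigma$ into its restriction $\sigma'$ to the regular types and the remainder $\sigma''$. By Propositions 1 and 2, both parts are inducible, and
$$\sum_{k\in\operatorname{dom}\sigma'}|x^{k\sigma'(k)}|\le C\gamma p,\qquad |\operatorname{dom}\sigma''|\le C\gamma p.\tag{19}$$
We count the inducible partial profiles that satisfy each of these conditions.

*Case 1: $p\le\sqrt n$.* Here $\gamma\le2n^{-1/4}$. There are at most $2^pn^{C\gamma p}\le C^p$ candidates for $\sigma''$. By (12), the expected number of candidates for $\sigma'$ is at most
$$2^p\sum_sn^s\frac{(C\gamma p)^{4s}}{(4s)!}\le2^p\sum_s\frac{(Cp)^{4s}}{(4s)!}\le C^p.$$

*Case 2: $\sqrt n<p\le n$.* Here $\gamma\le2\sqrt{p/n}$, so $1+n/p\le8/\gamma^2$. By Lemma 5, there are at most $C^p(8/\gamma^2)^{C\gamma p}$ candidates for $\sigma''$. This is at most $C^p$, because $\gamma\ln(8/\gamma^2)$ is bounded on $(0,2]$.

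Condition on the attackers' payoffs and apply (12) to the coordinates $x_3$ and $x_4$ only. The expected number of candidates for $\sigma'$ is then at most
$$C^p\sum_s\Bigl(\frac8{\gamma^2}\Bigr)^s\frac{(C\gamma p)^{2s}}{(2s)!}\le C^p.$$

*Case 3: $p>n$.* By Lemma 5, there are at most $C^p$ inducible partial profiles in all.

In the first two cases, Markov's inequality bounds the number of candidates for $\sigma'$ by $C^p$, except with probability $\eta/3$. Hence $N\le C^p$. □

### 5.3. Formulations with big $M$ constraints

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, and fix $\varepsilon,\eta\in(0,1)$. There is a $\kappa>0$ such that, for all large $n$ and $p_0\le p\le\kappa n$, with probability at least $1-\eta$ every branch and bound tree for (ERASER) or (SDOBSS) has at least*
$$(\kappa n/p)^{\lceil(1-\varepsilon)p\rceil}$$
*leaves. For fixed $p$, the choice $\varepsilon<1/p$ gives $\Omega(n^p)$ leaves.*

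**Proof.** Put $h=\min\{v_0,\alpha/4\}$, and choose $\tau\in(0,\alpha/8]$ with $\tau+8\tau/h\le\varepsilon$. Let $G_k$ be the set of targets owned by $k$ with $|x^{kj}|\le\tau$. By (10), $c^\circ_j\in[h,1-h]$ for $j\in G_k$.

By Lemma 4, $|G_k|$ is binomial with mean at least $\kappa_1\tau^4n/p$, for a constant $\kappa_1$. Put $g=\lceil\kappa_1\tau^4n/(2p)\rceil$ and call $k$ *deficient* if $|G_k|<g$. By Chebyshev's inequality, this has probability at most $4p/(\kappa_1\tau^4n)$.

Suppose that $p/n$ is small enough and $n$ is large. By Markov's inequality and Proposition 3, the following then hold with probability at least $1-\eta$: the vector $c^\circ$ is a coverage vector, the number $r_0$ of deficient types is at most $\tau p$, and $\mathrm{OPT}\le1-v'+\tau$.

For each type that is not deficient, shrink $G_k$ to exactly $g$ elements. For each deficient type, replace $G_k$ by a single best response to $c^\circ$. Each of the $g^{p-r_0}$ profiles in $\prod_kG_k$ belongs to a leaf.

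Consider a leaf containing at least one of them. Those that it contains form a product $\prod_kG'_k$. Let $r$ be the number of types with $|G'_k|\ge2$. Split each of these types between two members of $G'_k$ with shift $h$, and assign every other type to the member of its set $G'_k$. By Lemma 1 and Proposition 1, this gives an LP point at the leaf in either formulation.

Every target used in a split has $d_{kj}\ge1-\tau\ge1/2$. By (13), and since the payoff against a deficient type is at least $-1$, the value of the point is at least
$$1-v'-3\tau+\frac{rh}{2p}.$$
This value cannot exceed OPT, so $r\le r_1:=\lfloor8\tau p/h\rfloor$. The leaf therefore contains at most $g^{r_1}$ of the profiles, and there are at least $g^{p-r_0-r_1}$ leaves. The exponent is an integer that is at least $(1-\varepsilon)p$. □

The same sets show that the root bound of (SDOBSS) is asymptotically no better than the largest possible payoff.

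**Corollary 1.** *If $p=o(n)$, then $\mathrm{LP(SDOBSS)}\to1$ in probability. The root gaps of (SDOBSS) and (ERASER) are at least $v_0-o(1)$ with probability tending to one.*

**Proof.** Use the sets $G_k$ above with $\tau$ arbitrarily small, and let $R=\lceil1/h\rceil+1$. Eventually $g\ge R$. For each type that is not deficient, put $q^k_j=1/R$ on $R$ members of $G_k$. Obtain $Ry^k_{\cdot j}$ from $c^\circ$ by adding $v'$ at $j$ and subtracting $v'/(R-1)$ at each of the other $R-1$ members. Assign the deficient types.

Constraints (1) and (3) hold as in Lemma 1, and (13) shows that the value is at least $1-4\tau$. On the other hand, (5) never exceeds 1. The claim about the gaps follows from Propositions 1 and 3. □

## 6. Games with many attacker types

The relaxation of (MIP-$p$-S) can adjust the coverage separately for each type. An integer solution must serve all types with one coverage vector, and Lemma 5 limits what it can achieve. This difference determines the gap.

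**Theorem 4.** *Suppose that Assumptions 1 and 2 hold, and fix $\eta>0$. There are constants $\kappa,C,L$ such that, for all large $n$ and $p\ge L\sqrt n$, with probability at least $1-\eta$,*
$$\kappa\min\{1,\sqrt{p/n}\}\le\mathrm{LP}(\text{MIP-}p\text{-S})-\mathrm{OPT}\le C\min\{1,\sqrt{p/n}\}.$$

**Proof.** Assume $p\ge\sqrt n$. The upper bound follows from Proposition 3 and the boundedness of the payoffs. We prove the lower bound in three steps, choosing constants so that the failure probabilities add up to at most $\eta$.

*Step 1: the relaxation attains almost $\alpha$.* Take $c_j=\alpha$ for all $j$. Let $\xi_k$ be the second smallest of the numbers $|x^{kj}|$, $j\in J$. Considering the minimum in each half of $J$ shows that $\mathbb E\,\xi_k\le Cn^{-1/4}$.

If $\xi_k\le\min\{\alpha,1-\alpha\}$, split $k$ with shift $-\xi_k$ between its two targets of smallest $|x^{kj}|$. By (8), the target whose coverage is lowered gives the attacker at least $1-\alpha$, and every other target gives at most $1-\alpha$. The defender obtains at least $\alpha-2\xi_k$. Assign each remaining type to a best response, against which she obtains at least $-1\ge\alpha-C\xi_k$. By Lemma 1 and Markov's inequality,
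$$\mathrm{LP}(\text{MIP-}p\text{-S})\ge\alpha-Cn^{-1/4}.\tag{20}$$

*Step 2: the attackers obtain almost $1-\alpha$.* Put $r=\lceil p/\sqrt n\rceil$. Let $K_j$ consist of the $r$ types with the smallest $x_1+x_2$ at target $j$. Put
$$n_k=|\{j:k\in K_j\}|,\qquad X=\frac1{rn}\sum_j\sum_{k\in K_j}\bigl(x^{kj}_1+x^{kj}_2\bigr).$$
In any integer solution, the attackers' utilities satisfy $|s^k|\le1$ and $s^k\ge1-c_j-x_1^{kj}-x_2^{kj}$. Averaging over the $rn$ pairs with $k\in K_j$ gives
$$\bar s\ge1-\alpha-X-\sum_k\Bigl|\frac{n_k}{rn}-\frac1p\Bigr|.$$
Each $n_k$ is binomial with mean $rn/p$, so the last sum has expectation at most $\sqrt{p/(rn)}\le n^{-1/4}$.

The distribution function $F$ of $x_1+x_2$ satisfies $F(t)\ge\kappa t^2$ on $[0,2]$. The $r$-th smallest value $Y$ among $p$ samples has $\mathbb E\,F(Y)=r/(p+1)\le2/\sqrt n$. Hence $\mathbb E\,X\le\mathbb E\,Y\le Cn^{-1/4}$. By Markov's inequality, an optimal integer solution satisfies
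$$\mathrm{OPT}=1-\bar s-\bar W\le\alpha+Cn^{-1/4}-\bar W.$$

*Step 3: its losses are large.* Choose $\varepsilon_0\in(0,1)$ so small that, when $p\le\varepsilon_0n$, Propositions 2 and 3 guarantee at least $s=\lceil p/2\rceil$ regular types. In this range, the solution contains an inducible partial profile of size $s$ along which the sum of $x_3+x_4$ is at most $8p\bar W/\rho_0$.

Condition on the attackers' payoffs. By Lemma 5 and (12), the probability that some inducible partial profile of size $s$ has such a sum below $tp$ is at most
$$C^p\Bigl(\frac{2n}p\Bigr)^s\frac{(Ctp)^{2s}}{(2s)!}\le C^p\Bigl(\frac{Ct^2n}p\Bigr)^s.$$
For $t=\kappa\sqrt{p/n}$ with $\kappa$ small, this is at most $2^{-p}$. Outside this event, $\bar W\ge\kappa\sqrt{p/n}$.

When $p>\varepsilon_0n$, Lemma 5 leaves at most $C^p$ inducible profiles of size $p$. By (9), every loss is at least $\min\{x_3,x_4\}$, which has a bounded density. By (12), $\bar W\le t$ has probability at most $(Ct)^p$. This is at most $2^{-p}$ for a small constant $t$.

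In both ranges we obtain
$$\mathrm{OPT}\le\alpha+Cn^{-1/4}-\kappa\min\{1,\sqrt{p/n}\}.\tag{21}$$
Subtract (21) from (20). For $L$ and $n$ large, the terms of order $n^{-1/4}$ are absorbed. □

Combining this theorem with Proposition 3 gives the threshold.

**Corollary 2.** *Under Assumptions 1 and 2, the root gap of (MIP-$p$-S) tends to zero in probability if and only if $p/n\to0$. The same holds for (SD).*

At the threshold, the exponential dependence on $p$ in Theorem 2 cannot be removed.

**Theorem 5.** *Suppose that Assumptions 1 and 2 hold. Fix $\lambda,\eta>0$ and let $p=\lceil\lambda n\rceil$. There is a $\kappa>0$ such that, for large $n$, with probability at least $1-\eta$ every branch and bound tree for (MIP-$p$-S) has at least $2^{\kappa p}$ leaves.*

**Proof.** By (21), there is a constant $\tau\in(0,1)$ such that $\mathrm{OPT}\le\alpha-8\tau$ with probability at least $1-\eta/2$. Put $\delta=L/\sqrt n$, with $L$ to be chosen, and $\rho=\min\{\alpha/2,1-\alpha\}$.

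Call target $j$ *good* for $k$ if $x_1+x_2\le\delta$ and $x_3+x_4\le\tau$. Call it *relevant* for $k$ if $x_1+x_2\le3\delta/\rho$. Good targets are relevant. Call a type *typical* if it has at least two good targets, has at most $R$ relevant targets, and shares a relevant target with at most $R$ other types.

The number of good targets of a type is binomial with mean at least $\kappa L^2\tau^2$. The other two numbers have expectations at most $CL^2$ and $CL^4$. Choose $L$ and then $R$ so large that each type is atypical with probability at most $\tau\eta/2$. With probability at least $1-\eta/2$, at most $\tau p$ types are atypical.

Consider the cube of coverage vectors $\mathcal C=\{\alpha-2\delta,\alpha\}^J$. For each $c\in\mathcal C$, fix a profile $\sigma_c$ of best responses. By (8), for large $n$, a target that is not relevant gives the attacker less than $1-\alpha-\delta$. A target with coverage $\alpha$ gives at most $1-\alpha$. A good target with coverage $\alpha-2\delta$ gives at least $1-\alpha+\delta$. Hence, if a good target is the only relevant target of $k$ with the lower coverage, it is the unique best response of $k$.

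Take a leaf whose set of profiles $\prod_kS_k$ contains some $\sigma_c$. Let $r$ be the number of typical types that have a good target outside $S_k$. Split every other typical type between two good targets with shift $-3\delta$, and assign the remaining types according to $\sigma_c$.

In a split, the target whose coverage is lowered gives the attacker at least $1-\alpha+2\delta$, and no other target gives more. By Lemma 1, we obtain an LP point at the leaf. Its value is at least
$$\alpha-5\delta-\tau-2(\tau+r/p).$$
This is at most $\alpha-8\tau$, and $5\delta\le\tau$ for large $n$. Therefore $r\ge2\tau p$.

Among these $r$ types, choose at least $r/(R+1)$ with pairwise disjoint sets of relevant targets, and fix for each a good target outside $S_k$. Let $c'$ be uniform on $\mathcal C$. For each chosen type, with probability at least $2^{-R}$, the fixed target is its only relevant target with the lower coverage. These events are independent, and each of them excludes $\sigma_{c'}$ from the leaf. Every leaf thus accounts for at most a fraction
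$$(1-2^{-R})^{2\tau p/(R+1)}\le2^{-\kappa p}$$
of $\mathcal C$. Since every $\sigma_{c'}$ belongs to a leaf, the result follows. □

## 7. Conclusions and future work

In our random model, the formulations ranked by Casorrán et al. (2019) differ sharply in the enumeration they require. With uniform payoffs and a fixed number of types, (MIP-$p$-S) needs one node, while the big $M$ formulations need at least a constant multiple of $n^p$. As $p$ grows, $C^pn$ nodes suffice for (MIP-$p$-S), and its gap vanishes exactly when $p=o(n)$. The same node bound and threshold hold for (SD), whose size has the same order as that of (ERASER).

These results are asymptotic, and their constants are not optimized. We report no experiments, and the rate $n^{-1/4}$ is too slow to predict numerical gaps for a few dozen targets. A computational study of (SD) would be a natural next step.

Our proofs use the equal probabilities of the types and the independence of the payoffs. Independence supplies each type with targets whose four payoffs are all near their maxima, which makes the game almost constant-sum near its optimum. Benchmarks with independent payoffs and few types may therefore understate the difficulty of SSGs. Unequal probabilities, correlated payoffs, abundant budgets and general Stackelberg games remain open. So does the exact growth of the smallest tree for (MIP-$p$-S) when $p\to\infty$ and $p=o(n)$.
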